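\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Capacity Regions of Secret Key-based Authentication for Scalar Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka, Yagi, and Oohama determined the secret-key, storage, and privacy-leakage rates attainable with a scalar Gaussian source under strong secrecy against a passive eavesdropper. We give a short proof of their theorem and of its parametric form, for both the generated and the chosen secret models. The alphabet of a generated key is assumed to grow at most exponentially, a convention that the original statement needs but leaves implicit. The main observation is that the mean squared error of a quantizer controls both what the decoder knows and what the eavesdropper does not know about its output. Hence any good quantizer followed by one random binning is optimal. The converse needs no single-letterization. Beyond basic properties of information measures, the only result quoted is the entropy power inequality.
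\end{abstract}

\section{Introduction}

A secret key-based authentication system binds a key to a biometric or physical identifier. It stores public helper data, from which the key is later recovered with a noisy measurement of the identifier. The key is either extracted from the identifier, in the generated secret (GS) model, or supplied independently, in the chosen secret (CS) model. The trade-off between the key rate and the leakage about the identifier was first studied in \cite{iw2009}, \cite{lhp2011}. An eavesdropper with her own measurement was added in \cite{kc2015}, for discrete sources.

Yachongka, Yagi, and Oohama \cite{yyo2022} gave the capacity regions of both models for scalar Gaussian sources under strong secrecy. Their converse carries the discrete theorem of \cite{kc2015} over to Gaussian sources and then removes one of its two auxiliary random variables (RVs). Their achievability proof follows Watanabe and Oohama \cite{wo2010}. It uses three information-spectrum sets and four quoted lemmas: a Markov-type covering lemma, a decoding bound, a hashing bound in variational distance, and a conversion from that distance to entropy. The parametric form is derived afterwards with the entropy power inequality (EPI).

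Later work extended the model. Noisy enrollment was treated in \cite{yyo2022b}, again by information-spectrum methods. Compound channels were treated in \cite{yc2025} under weak secrecy, using a two-layer typicality code, single-letter outer bounds, and Fisher information. For Gaussian key agreement without a privacy constraint, there are also proofs based on Wyner--Ziv coding with extractors \cite{cb2014} and on lattices \cite{llb2023}.

This paper proves the results of \cite{yyo2022} with much less machinery. The simplifications are as follows:
\begin{itemize}
\item The quantizer enters the analysis only through its size and its mean squared error. Two linear estimates then give the two entropy bounds that the code needs (Lemma~\ref{lem:mse}). The quantizer does not have to imitate a test channel, so no joint typicality, Markov lemma, or soft covering is required.
\item The quantizer outputs form an i.i.d.\ source on a finite alphabet. One random binning of this source yields the helper data and the key, and strong secrecy follows from Jensen's inequality without variational distance.
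\item One inequality (Lemma~\ref{lem:epi}) bounds all codes and all auxiliary RVs. The EPI, which \cite{yyo2022} uses for the parametric form, thus also replaces the single-letter converse. Both models and both forms of the regions come from the same argument.
\end{itemize}

Several ingredients are known. Lemma~\ref{lem:epi} is the block version of the Gaussian bound of \cite{wo2010} and follows the argument there; applying the EPI to a whole block goes back to Bergmans \cite{bergmans1974}. Quantization followed by Slepian--Wolf binning \cite{sw1973} is a familiar architecture. The closest precedents for key generation are \cite{nn2012}, where the eavesdropper has no measurement, and \cite{cb2014}, which shows that reconciliation and privacy amplification can be designed independently for degraded Gaussian sources. Hashing many repetitions of a block is an idea from \cite{mw2000}, and our hashing estimate is that of Hayashi \cite{hayashi2011}, which refines \cite{bbcm1995}. Our contribution is the use of Lemma~\ref{lem:mse} to connect these ingredients. All of them except the EPI are proved below.

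\section{System Models and Problem Formulations}
\subsection{System Models}

Logarithms are natural. The identifier $X^n$, the decoder's measurement $Y^n$, and the eavesdropper's measurement $Z^n$ consist of $n$ i.i.d.\ copies of
\begin{align}
X\sim\mathcal N(0,1),\quad Y=\rho_1X+N_1,\quad Z=\rho_2X+N_2, \label{model}
\end{align}
where $|\rho_i|<1$, $N_i\sim\mathcal N(0,1-\rho_i^2)$, and $X,N_1,N_2$ are independent. The key $S$ lies in $[1:M_S]$ and the helper data $J$ in $[1:M_J]$. In the GS model, the encoder computes $(J,S)$ from $X^n$. In the CS model, $S$ is uniform and independent of $(X^n,Y^n,Z^n)$, and the encoder computes $J$ from $(X^n,S)$. In both, the decoder computes an estimate $\widehat S$ from $(Y^n,J)$, while the eavesdropper sees $(Z^n,J)$.

\subsection{Problem Formulations}

\begin{Definition}\label{def:gs}
A tuple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable in the GS model if there is a constant $c$ such that, for every $\delta>0$ and all large $n$, some code with $\log M_S\le cn$ satisfies
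\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, \label{c:err}\\
H(S)&\ge n(R_S-\delta), \label{c:key}\\
\log M_J&\le n(R_J+\delta), \label{c:sto}\\
I(S;J,Z^n)&\le\delta, \label{c:sec}\\
I(X^n;J,Z^n)&\le n(R_L+\delta). \label{c:pri}
\end{align}
The capacity region $\mathcal R_G$ is the closure of the set of such tuples.
\end{Definition}

\begin{Definition}\label{def:cs}
The capacity region $\mathcal R_C$ of the CS model is defined in the same way by \eqref{c:err}--\eqref{c:pri}, with no bound imposed on $M_S$.
\end{Definition}

\begin{Remark}\label{rem:size}\normalfont
The bound $\log M_S\le cn$ is not written in \cite{yyo2022}, but the GS result is false without some such condition. Take $\rho_2=0$, $J$ constant, and $\widehat S=1$. Let $S$ be a function of $X_1$ that equals $1$ with probability $1-\delta$ and is otherwise uniform on $\lceil e^{nR/\delta}\rceil$ further values. Then $(R,0,0)$ satisfies \eqref{c:err}--\eqref{c:pri}, however large $R$ is. The later paper \cite{yyo2022b} requires a nearly uniform key, $\log M_S\le H(S)+n\delta$. We shall see that this requirement implies our bound and that our codes meet it, so the results also hold under that definition.
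\end{Remark}

\section{Statement of Main Results}

No constraint involves $Y^n$ and $Z^n$ together. As in \cite{yyo2022}, we may therefore change the joint law of $(X,Y,Z)$, provided that the laws of $(X,Y)$ and $(X,Z)$ are kept. If $\rho_1^2>\rho_2^2$, we take $Z=(\rho_2/\rho_1)Y+N'$, where $N'\sim\mathcal N(0,1-\rho_2^2/\rho_1^2)$ is independent of $(X,Y)$. This gives the Markov chain $X-Y-Z$. If $\rho_1^2\le\rho_2^2$, we exchange the roles of $Y$ and $Z$ to get $X-Z-Y$; no change is needed when $\rho_1=\rho_2=0$. These joint laws are used from now on. Each of $N_1=Y-\rho_1X$ and $N_2=Z-\rho_2X$ remains independent of $X$.

\begin{Theorem}[{\cite[Theorem 1]{yyo2022}}]\label{th:main}
Let $\mathcal R_G$ and $\mathcal R_C$ be as in Definitions \ref{def:gs} and \ref{def:cs}. If $\rho_1^2>\rho_2^2$, then
\begin{align}
\mathcal R_G=\bigcup_{P_{U|X}}\{&(R_S,R_J,R_L)\in\mathbb R_+^3: \nonumber\\[-2mm]
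&R_S\le I(Y;U|Z),\ R_J\ge I(X;U|Y),\nonumber\\
&R_L\ge I(X;U|Y)+I(X;Z)\}, \label{rg}\\
\mathcal R_C=\bigcup_{P_{U|X}}\{&(R_S,R_J,R_L)\in\mathbb R_+^3: \nonumber\\[-2mm]
&R_S\le I(Y;U|Z),\ R_J\ge I(X;U|Z),\nonumber\\
&R_L\ge I(X;U|Y)+I(X;Z)\}, \label{rc}
\end{align}
where $U-X-Y-Z$. If $\rho_1^2\le\rho_2^2$, then
\begin{align}
\mathcal R_G=\mathcal R_C=\{(0,R_J,R_L):\ &R_J\ge0,\nonumber\\
&R_L\ge I(X;Z)\}. \label{rz}
\end{align}
\end{Theorem}

For $\alpha\in(0,1]$, write $v_i=\alpha\rho_i^2+1-\rho_i^2$ for $i=1,2$, and
\begin{align}
s_\alpha=\frac12\log\frac{v_2}{v_1},\qquad u_\alpha=\frac12\log\frac{v_1}{\alpha}. \label{su}
\end{align}

\begin{Corollary}[{\cite[Corollary 1]{yyo2022}}]\label{cor:par}
In the setting of Theorem~\ref{th:main}, let $\rho_1^2>\rho_2^2$. A tuple in $\mathbb R_+^3$ belongs to $\mathcal R_G$ if and only if, for some $\alpha\in(0,1]$,
\begin{gather*}
R_S\le\frac12\log\frac{v_2}{v_1},\qquad R_J\ge\frac12\log\frac{v_1}{\alpha},\\
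R_L\ge\frac12\log\frac{v_1}{\alpha(1-\rho_2^2)}.
\end{gather*}
The same holds for $\mathcal R_C$ with the storage bound replaced by $R_J\ge\frac12\log(v_2/\alpha)$. If $\rho_1^2\le\rho_2^2$, both regions are given by $R_S=0$, $R_J\ge0$, and $R_L\ge-\frac12\log(1-\rho_2^2)$.
\end{Corollary}

Theorem~\ref{th:main} is proved in Appendix A, and Corollary~\ref{cor:par} is read off from that proof in Appendix B. The codes we construct are deterministic, whereas the converse also covers encoders with private randomness.

\section{Conclusion}

The Gaussian capacity regions of \cite{yyo2022} follow from two extremal properties of the Gaussian law. The maximum entropy bound shows that a quantizer that is good for squared error is also good for key generation. The EPI shows that no code and no auxiliary RV can do better. The quantizer depends only on the target distortion; the two channels affect the encoder only through the binning.

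\appendices
\section{Proof of Theorem \ref{th:main}}

We assume $\rho_1^2>\rho_2^2$ until the last subsection. To treat the models together, let $(\mathcal R,\chi)$ stand for $(\mathcal R_G,0)$ or $(\mathcal R_C,1)$. Let $\mathcal B(s,u)$ be the set of tuples in $\mathbb R_+^3$ with
\begin{align*}
R_S\le s,\quad R_J\ge u+\chi s,\quad R_L\ge u+I(X;Z).
\end{align*}
Whenever $V-X^n-Y^n-Z^n$, expanding $I(V;X^n,Y^n|Z^n)$ in two ways gives
\begin{align}
I(V;X^n|Z^n)=I(V;Y^n|Z^n)+I(V;X^n|Y^n). \label{chain}
\end{align}
Hence the right-hand side of \eqref{rg} or \eqref{rc} is
\begin{align*}
\mathcal R^*=\bigcup_{P_{U|X}}\mathcal B\big(I(Y;U|Z),I(X;U|Y)\big).
\end{align*}
We show that $\mathcal R$ and $\mathcal R^*$ both equal
\begin{align*}
\mathcal P=\bigcup_{\alpha\in(0,1]}\mathcal B(s_\alpha,u_\alpha).
\end{align*}

If $U$ is jointly Gaussian with $X$ and $\Var[X|U]=\alpha$, then $\Var[Y|U]=v_1$ and $\Var[Z|U]=v_2$. Thus $I(Y;U|Z)=I(Y;U)-I(Z;U)=s_\alpha$ and $I(X;U|Y)=I(X;U)-I(Y;U)=u_\alpha$, so $\mathcal P\subseteq\mathcal R^*$. The converse part proves $\mathcal R^*\subseteq\mathcal P$ and $\mathcal R\subseteq\mathcal P$. The achievability part proves $\mathcal P\subseteq\mathcal R$.

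\subsection{Converse Part}

We use the conditional EPI in the following form \cite{bergmans1974}, \cite[Ch.~2]{ek2011}. Suppose that $A^n$ has finite second moment, $h(A^n|T)$ is finite, and $N^n$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $(A^n,T)$. Then, for real $\kappa$,
\begin{align}
e^{\frac2nh(\kappa A^n+N^n|T)}\ge\kappa^2e^{\frac2nh(A^n|T)}+2\pi e\sigma^2. \label{epi}
\end{align}
Since $I(X;Y|Z)=I(X;Y)-I(X;Z)$, we can define $r\in(0,1)$ by
\begin{align*}
1-r=e^{-2I(X;Y|Z)}=\frac{1-\rho_1^2}{1-\rho_2^2}.
\end{align*}

\begin{Lemma}\label{lem:epi}
Let $V-X^n-Y^n-Z^n$, and put $s=\frac1nI(V;Y^n|Z^n)$ and $u=\frac1nI(V;X^n|Y^n)$. If $u<\infty$, then
\begin{align}
(1-r)e^{2s}+re^{-2u}\le1. \label{key}
\end{align}
\end{Lemma}

\begin{proof}
Note that $s\le I(X;Y|Z)<\infty$. By linear regression, $Y=\kappa X+\kappa'Z+N$ with $N\sim\mathcal N(0,\sigma^2)$ independent of $(X,Z)$. Here $\sigma^2=\Var[Y|X,Z]=(1-r)\Var[Y|Z]$, and so $\kappa^2\Var[X|Z]=r\Var[Y|Z]$. By the Markov chain, $N^n$ is independent of $(V,X^n,Z^n)$. Therefore \eqref{epi} with $T=(V,Z^n)$ gives
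\begin{align*}
e^{\frac2nh(Y^n|V,Z^n)}\ge\kappa^2e^{\frac2nh(X^n|V,Z^n)}+2\pi e\sigma^2.
\end{align*}
Dividing by $2\pi e\Var[Y|Z]$ and using \eqref{chain}, we get $e^{-2s}\ge re^{-2(s+u)}+1-r$, which is \eqref{key}.
\end{proof}

For a tuple in $\mathbb R_+^3$, put
\begin{align*}
R_0=\min\{R_J-\chi R_S,\ R_L-I(X;Z)\}.
\end{align*}
We claim that the tuple lies in $\mathcal P$ if
\begin{align}
(1-r)e^{2R_S}+re^{-2R_0}\le1. \label{test}
\end{align}
Indeed, \eqref{test} forces $R_S<-\frac12\log(1-r)=\lim_{\alpha\to0}s_\alpha$. As $s_1=0$, continuity gives an $\alpha\in(0,1]$ with $s_\alpha=R_S$. The identity $(1-r)v_2+r\alpha=v_1$ says that $(s_\alpha,u_\alpha)$ satisfies \eqref{key} with equality. Hence $R_0\ge u_\alpha$, and the tuple lies in $\mathcal B(s_\alpha,u_\alpha)$. It remains to check \eqref{test} on $\mathcal R^*$ and on $\mathcal R$.

\medskip
\noindent{\em Auxiliary RVs}: A tuple in $\mathcal R^*$ has $R_S\le I(Y;U|Z)$ and $R_0\ge I(X;U|Y)$ for some $U$. Lemma~\ref{lem:epi} with $n=1$ and $V=U$ gives \eqref{test}.

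\medskip
\noindent{\em Codes}: Take an achievable tuple and a code for it, with $\delta\le1/2$ and $n\ge1/\delta$. Let $s,u$ be as in Lemma~\ref{lem:epi} for $V=(S,J)$. By Fano's inequality, $H(S|J,Y^n)\le\eta:=\log2+\delta\log M_S$. With \eqref{c:sec}, this gives
\begin{align}
H(S)&\le I(S;J,Z^n)+I(S;Y^n|J,Z^n)+\eta\nonumber\\
&\le\delta+ns+\eta. \label{cv1}
\end{align}
If $\log M_S\le H(S)+n\delta$, as is always true in the CS model, then \eqref{cv1} and $s\le I(X;Y|Z)$ imply $\log M_S\le cn$ with $c=2I(X;Y|Z)+4$. So $\eta\le(c+1)\delta n$ in both models.

Next, \eqref{chain} applied to $J$ yields
\begin{align}
nu-\eta&\le I(J;X^n|Y^n)\le I(J;X^n|Z^n). \label{cv2}
\end{align}
The last term is at most $\log M_J$, and it equals $I(X^n;J,Z^n)-nI(X;Z)$. In the CS model, $S$ is independent of $(X^n,Z^n)$, so \eqref{chain} also gives
\begin{align}
n(s+u)=I(J;X^n|S,Z^n)\le\log M_J. \label{cv3}
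\end{align}
Combining \eqref{cv1}--\eqref{cv3} with \eqref{c:key}, \eqref{c:sto}, and \eqref{c:pri}, we obtain
\begin{align*}
s\ge R_S-(c+4)\delta,\qquad u\le R_0+(c+4)\delta.
\end{align*}
Substituting into \eqref{key} and letting $\delta\to0$ proves \eqref{test}. This is a closed condition, so it holds on all of $\mathcal R$. \qed

\subsection{Achievability}

The code with $M_S=M_J=1$ achieves $\mathcal B(s_1,u_1)=\mathcal B(0,0)$. Now fix $\alpha\in(0,1)$ and $0<\gamma<s_\alpha/2$. The first lemma is Shannon's rate-distortion theorem for a Gaussian source \cite{shannon1959}. We include the classical sphere-covering proof for completeness.

\begin{Lemma}\label{lem:rd}
For some $m$, there is a map $q:\mathbb R^m\to\mathbb R^m$ with finite range $\mathcal W$ such that $\log|\mathcal W|<m(\frac12\log\frac1\alpha+\gamma)$ and $\E\|X^m-q(X^m)\|^2\le m\alpha$.
\end{Lemma}

\begin{proof}
Let $\beta=\alpha e^{-\gamma}$, and draw $L=\lceil2m^2\beta^{-m/2}\rceil$ independent uniform points $C_i$ on the unit sphere of $\mathbb R^m$. Let $q(x)$ be the nearest of the points $\sqrt{m(1-\beta)}\,C_i$. The size bound holds for large $m$.

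Write $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. The sphere has area $m\omega_m\le2m\omega_{m-1}$. For $x\ne0$, its cap $\{w:\langle w,x\rangle\ge\sqrt{1-\beta}\,\|x\|\}$ projects onto an $(m-1)$-dimensional ball of radius $\sqrt\beta$, and so has area at least $\omega_{m-1}\beta^{m/2}$. All the $C_i$ therefore miss the cap with probability at most $\exp\{-L\beta^{m/2}/(2m)\}\le e^{-m}$. Hence $\E\max_i\langle C_i,x\rangle\ge(\sqrt{1-\beta}-2e^{-m})\|x\|$. Expanding the square, the average of $\frac1m\E\|X^m-q(X^m)\|^2$ over the $C_i$ is at most
\begin{align*}
2-\beta-2\sqrt{1-\beta}\,\big(\sqrt{1-\beta}-2e^{-m}\big)\frac{\E\|X^m\|}{\sqrt m}.
\end{align*}
This tends to $\beta<\alpha$, since $\E\|X^m\|/\sqrt m\to1$.
\end{proof}

The next lemma uses only the two stated properties of $q$.

\begin{Lemma}\label{lem:mse}
For any $q$ as in Lemma~\ref{lem:rd}, $W=q(X^m)$ satisfies
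\begin{align}
H(W|Y^m)&<m(u_\alpha+\gamma), \label{hy}\\
H(W|Z^m)&\ge m(u_\alpha+s_\alpha). \label{hz}
\end{align}
\end{Lemma}

\begin{proof}
Recall the maximum entropy bound: if $\E\|A^m-g(T)\|^2\le mv$ for some function $g$, then $h(A^m|T)\le\frac m2\log2\pi ev$. The error $D=X^m-W$ is a function of $X^m$, so it is independent of $N_1^m$ and of $N_2^m$.

The vector $Y^m-\rho_1W=\rho_1D+N_1^m$ has mean squared norm at most $mv_1$. Hence $I(W;Y^m)\ge-\frac m2\log v_1$. Subtracting this from $H(W)\le\log|\mathcal W|$ gives \eqref{hy}.

For the eavesdropper, estimate $X^m$ from $(W,Z^m)$ as a Gaussian Wyner--Ziv decoder would. The error is
\begin{multline*}
X^m-W-\frac{\alpha\rho_2}{v_2}(Z^m-\rho_2W)\\
=\frac{(1-\rho_2^2)D-\alpha\rho_2N_2^m}{v_2},
\end{multline*}
whose mean squared norm is at most $m\alpha(1-\rho_2^2)/v_2$. Since $W$ is a function of $X^m$ and $\Var[X|Z]=1-\rho_2^2$,
\begin{align*}
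H(W|Z^m)&=h(X^m|Z^m)-h(X^m|W,Z^m)\\
&\ge\frac m2\log\frac{v_2}{\alpha},
\end{align*}
which is \eqref{hz}.
\end{proof}

\noindent{\em Generation of the Code}: Keep $m$ and $q$ fixed and let $n\to\infty$. Set $k=\lfloor n/m\rfloor$ and
\begin{align*}
M_J=\lceil e^{n(u_\alpha+\gamma)}\rceil,\qquad M_S=\lceil e^{n(s_\alpha-2\gamma)}\rceil,
\end{align*}
and let $M=M_JM_S$. Give each $w^k\in\mathcal W^k$ an independent uniform label $f(w^k)\in[1:M_J]\times[1:M_S]$.

\medskip
\noindent{\em Encoding and Decoding}: The GS encoder applies $q$ to the first $k$ blocks of length $m$ of $X^n$, obtains $W^k$, and sets $(J,S)=f(W^k)$. Among the sequences whose label begins with $J$, the decoder picks one with the largest posterior probability $P(w^k|Y^n)$ and outputs the second part of its label. The blocks are i.i.d., so $P(W^k|Y^n)$ and $P(W^k|Z^n)$ are products of $k$ i.i.d.\ copies of $P(W|Y^m)$ and $P(W|Z^m)$, respectively.

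\medskip
\noindent{\em Analysis of Error Probability}: Given $(W^k,Y^n)$, at most $1/P(W^k|Y^n)$ other sequences are at least as probable as $W^k$. Each has a label beginning with $J$ with probability $1/M_J$. Thus the error probability $P_e(f)$ satisfies
\begin{align*}
\E_f[P_e(f)]\le\E\min\Big\{1,\frac1{M_JP(W^k|Y^n)}\Big\}.
\end{align*}
This tends to zero. Indeed, $-\frac1k\log P(W^k|Y^n)\to H(W|Y^m)$ in probability, and by \eqref{hy} this limit is smaller than $\lim\frac1k\log M_J$.

\medskip
\noindent{\em Analysis of Secrecy-Leakage and Key Rate}: For fixed $f$, let $\Delta(f)=\log M-H(J,S|Z^n)\ge0$, that is,
\begin{align*}
\Delta(f)=\E\log\Big(M\sum_{w^k:f(w^k)=f(W^k)}P(w^k|Z^n)\Big).
\end{align*}
Given $(W^k,Z^n)$, the sum has mean at most $P(W^k|Z^n)+1/M$ over $f$. For $0<t\le1$ and $x\ge0$, we have $t\log(1+x)\le\log(1+x^t)\le x^t$. So Jensen's inequality gives
\begin{align}
\E_f[\Delta(f)]&\le\E\log\big(1+MP(W^k|Z^n)\big)\nonumber\\
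&\le\frac{M^t}{t}\big(\E[P(W|Z^m)^t]\big)^k. \label{hash}
\end{align}
As $t\downarrow0$, monotone convergence shows that $(1-\E[P(W|Z^m)^t])/t\to H(W|Z^m)$. By \eqref{hz} and $1-x\le e^{-x}$, we can therefore fix $t$ with
\begin{align*}
\E[P(W|Z^m)^t]\le e^{-tm(u_\alpha+s_\alpha-\gamma/2)}.
\end{align*}
Since $\frac1k\log M\to m(u_\alpha+s_\alpha-\gamma)$, the bound \eqref{hash} tends to zero.

Choose $f$ for each $n$ so that $P_e(f)+\Delta(f)\to0$. As $H(J|Z^n)\le\log M_J$,
\begin{align}
H(S|J,Z^n)\ge\log M_S-\Delta(f). \label{unif}
\end{align}
Hence $I(S;J,Z^n)$ and $\log M_S-H(S)$ both tend to zero.

\medskip
\noindent{\em Analysis of Privacy-Leakage}: By the chain rule,
\begin{align*}
I(X^n;J,Z^n)\le nI(X;Z)+\log M_J.
\end{align*}

\noindent{\em The CS Model}: We add the usual one-time pad \cite{iw2009}. Call the key generated above $K$, and let $S$ be the chosen key. Store $J$ together with $J'=S+K \bmod M_S$, which adds $\log M_S$ to the storage. The decoder recovers $S$ whenever it recovers $K$. The privacy-leakage is unchanged, because $J'$ is independent of $(X^n,J,Z^n)$. Since $S$ is independent of $(K,J,Z^n)$, \eqref{unif} gives
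\begin{align*}
I(S;J,J',Z^n)&=I(S;J'|J,Z^n)\\
&\le\log M_S-H(K|J,Z^n)\le\Delta(f).
\end{align*}

In both models, every tuple in $\mathcal B(s_\alpha-2\gamma,u_\alpha+\gamma)$ is thus achievable. Letting $\gamma\to0$ gives $\mathcal B(s_\alpha,u_\alpha)\subseteq\mathcal R$, since $\mathcal R$ is closed. Therefore $\mathcal R=\mathcal P=\mathcal R^*$, which proves \eqref{rg} and \eqref{rc}. \qed

\subsection{The Case $\rho_1^2\le\rho_2^2$}

The derivation of \eqref{cv1} and of the bound on $\eta$ used only the chain $V-X^n-(Y^n,Z^n)$, so both remain valid. Now $s\le I(X;Y|Z)=0$, which forces $R_S=0$. Also, $I(X^n;J,Z^n)\ge nI(X;Z)$ forces $R_L\ge I(X;Z)$. The code with $M_S=M_J=1$ achieves all such tuples. This proves \eqref{rz}. \qed

\section{Proof of Corollary \ref{cor:par}}

For $\rho_1^2>\rho_2^2$, Appendix A shows that $\mathcal R=\mathcal P$. Inserting \eqref{su} and $I(X;Z)=-\frac12\log(1-\rho_2^2)$ into the definition of $\mathcal B(s_\alpha,u_\alpha)$ gives the stated bounds. For $\rho_1^2\le\rho_2^2$, insert the same value of $I(X;Z)$ into \eqref{rz}. \qed

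\begin{thebibliography}{99}

\bibitem{iw2009}
T. Ignatenko and F. M. J. Willems, ``Biometric systems: Privacy and secrecy aspects,'' \emph{IEEE Trans. Inf. Forensics Secur.}, vol. 4, no. 4, pp. 956--973, 2009.

\bibitem{lhp2011}
L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy-security trade-offs in biometric security systems---Part I: Single use case,'' \emph{IEEE Trans. Inf. Forensics Secur.}, vol. 6, no. 1, pp. 122--139, 2011.

\bibitem{kc2015}
K. Kittichokechai and G. Caire, ``Secret key-based authentication with a privacy constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015, pp. 1791--1795.

\bibitem{yyo2022}
V. Yachongka, H. Yagi, and Y. Oohama, ``Secret key-based authentication with passive eavesdropper for scalar Gaussian sources,'' arXiv:2202.10018, 2022.

\bibitem{wo2010}
S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' \emph{IEICE Trans. Fundamentals}, vol. E93-A, no. 11, 2010, arXiv:1001.3705.

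\bibitem{yyo2022b}
V. Yachongka, H. Yagi, and H. Ochiai, ``Secret-key agreement using physical identifiers for degraded and less noisy authentication channels,'' arXiv:2208.10478, 2022.

\bibitem{yc2025}
V. Yachongka and R. A. Chou, ``Secret-key generation from private identifiers under channel uncertainty,'' arXiv:2503.08632, 2025.

\bibitem{cb2014}
R. A. Chou and M. R. Bloch, ``Separation of reliability and secrecy in rate-limited secret-key generation,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014, arXiv:1210.4482.

\bibitem{llb2023}
L. Luzzi, C. Ling, and M. R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' \emph{IEEE Trans. Inf. Theory}, 2023, arXiv:2206.10443.

\bibitem{bergmans1974}
P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, pp. 279--280, 1974.

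\bibitem{sw1973}
D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, pp. 471--480, 1973.

\bibitem{nn2012}
S. Nitinawarat and P. Narayan, ``Secret key generation for correlated Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, pp. 3373--3391, 2012.

\bibitem{mw2000}
U. Maurer and S. Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000, pp. 351--368.

\bibitem{hayashi2011}
M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 6, pp. 3989--4001, 2011.

\bibitem{bbcm1995}
C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, pp. 1915--1923, 1995.

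\bibitem{ek2011}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge, U.K.: Cambridge Univ. Press, 2011.

\bibitem{shannon1959}
C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, pt. 4, pp. 142--163, 1959.

\end{thebibliography}

\end{document}
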